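# Compliance Guarantees from Dispersed Offers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker with a budget offers a risky treatment to individuals who may refuse it. If every covariate group can have its own least favorable utility function, the policymaker can count only on groups for which treatment almost dominates the status quo. We ask what can be guaranteed when risk preferences cannot track covariates so closely. Consider a concave utility function whose marginal utility varies by a factor of at most $e^L$. We show that it refuses gambles of Aumann–Serrano riskiness at most $r$ only on a set of baseline outcomes of measure at most $rL$, even if the gamble changes with the baseline. The constant is sharp. Guaranteed take-up can therefore be close to one although no single group is sure to comply. For treatments with small stakes, we derive the maximin policy given effects, costs and riskiness. It thins the usual threshold rule so that offers are spread across baseline outcomes.

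**Key words:** Policy learning; Compliance guarantee; Almost stochastic dominance; Calibration; Riskiness

**JEL Classification:** C21, C44, D81

## 1. Introduction

A policymaker (PM) who carries experimental results to a new population may know what a treatment does and still not know who will want it. Chan, Marmer and Song (2025), henceforth CMS, address this problem by maximizing the worst-case social gain over utility functions with a bounded ratio of marginal utilities. Their policy relies only on groups for which treatment almost first-order dominates the status quo, in the sense of Leshno and Levy (2002). It ranks those groups by their returns to treatment (RTT), the ratio of effect to cost. If no group passes the dominance test, the guaranteed gain is zero.

This worst case is assembled group by group. Each group receives a utility function that bends exactly where its own treatment turns from a loss into a gain. Tastes need not be so closely tied to covariates, and the numerical illustration in CMS draws the two independently. A utility function has only a limited amount of curvature, and curvature that causes refusals at one income is not available at another. How many groups, then, can one utility function turn away, and how should the PM respond?

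We answer the first question with a sharp inequality. Suppose that marginal utility is decreasing and varies by a factor of at most $e^L$. The baseline outcomes at which some gamble of riskiness at most $r$ is refused form a set of measure at most $rL$. The same bound holds for uncertain baselines in a location model, and twice the bound holds for arbitrary single-crossing outcome distributions. This gives a compliance guarantee for a policy as a whole, at any size of stakes. In an example where the guarantee of CMS is zero, take-up is at least 89 percent even if marginal utility can vary by a factor of 199.

For the second question, we study treatments whose stakes are small relative to the dispersion of baselines. The PM should maximize the full-compliance gain minus a penalty on the largest concentration of offers at any one baseline. When riskiness is determined by the baseline, this rule is asymptotically maximin among all policies. In general, its guarantee is the best obtainable from knowledge of baselines, effects, costs and riskiness. The rule may leave out individuals with high RTT in order to reach others with lower RTT.

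The inequality belongs to the calibration literature that follows Rabin (2000), who showed that refusing one gamble throughout an interval of wealth levels forces marginal utility to decay geometrically. Palacios-Huerta and Serrano (2006) derived lower bounds on risk aversion from such refusals, and Zambrano (2020) and Balter, Chau and Schweizer (2022) refined the calibration. Aumann and Serrano (2008) and Hart (2011) related acceptance and refusal across wealth levels to an index of riskiness. To our knowledge, this literature does not bound the measure of an arbitrary refusal set when the gamble may vary with wealth. A policy problem needs such a bound, because treatment effects are heterogeneous and refusals need not occur on an interval. Our proofs use comparisons of risk aversion (Pratt, 1964; Diamond and Stiglitz, 1974), the ideas behind the Hardy–Littlewood maximal inequality (Riesz, 1932), and contact sets of convex envelopes (Caffarelli and Cabré, 1995).

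Mu, Pomatto, Strack and Tamuz (2024) show that background risk can make a gamble acceptable to everyone. There, dispersion is a risk that each individual faces. Here it is cross-sectional, and each individual may know her baseline exactly.

Within policy learning (Manski, 2004; Kitagawa and Tetenov, 2018), threshold rules under a budget were studied by Bhattacharya and Dupas (2012) and Sun et al. (2025). Burgh and Melo (2026) consider a risk-averse planner who faces self-selection. In our setting, as in CMS, the risk aversion belongs to the participants and is unknown.

Section 2 presents the inequality, the guarantee and the optimal policy. Section 3 discusses implementation, and Section 4 gives a numerical illustration. All proofs are in Appendix A.

## 2. Optimal Treatment Offers with Limited Sorting of Tastes

### 2.1. The Policy Problem

Individuals have covariates $X$ and bounded potential outcomes $Y(0)$ and $Y(1)$, with conditional CDFs $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$. Write $\Delta:=F_1-F_0$. For a social objective $q$, let
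$$\tau(x):=\mathbf E[q(Y(1),X)-q(Y(0),X)\mid X=x].$$
Let $c(x)>0$ be the cost of an accepted offer and $\rho:=\tau/c$ the RTT. The PM knows these objects from the source population. We take $\tau$ to be bounded and restrict attention to groups with $\tau(x)>0$ and $\mathbf E[Y(1)-Y(0)\mid X=x]>0$.

As in CMS, tastes are independent of outcomes and costs given $X$, and indifferent individuals accept. By integration by parts, an individual in group $x$ with utility $h$ refuses if and only if
$$\int h'(y)\Delta(y\mid x)\,dy>0. \tag{2.1}$$

Let $\mathcal H_L$ be the set of continuously differentiable $h:\mathbf R\to\mathbf R$ with $0<\sup h'\le e^L\inf h'$. In the notation of CMS, $e^L=(2-\epsilon)/\epsilon$. Let $\mathcal C_L$ consist of the concave members of $\mathcal H_L$, and let $Q_x$ be the distribution of utility functions in group $x$.

**Assumption 2.1 (Tastes).** For known constants $L\in(0,\infty)$ and $\kappa\in[1,\infty)$, there is a probability measure $\nu$ on $\mathcal C_L$, unknown to the PM, such that $Q_x\le\kappa\nu$ for all $x$.

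The case $\kappa=1$ is independence of tastes and covariates. The assumption also holds if there are at most $\kappa$ utility types, sorted across groups in any way. CMS impose neither concavity nor a finite $\kappa$. Section 2.6 shows that neither restriction suffices alone.

A policy is a measurable map $g$ from covariates to offer probabilities. A linear utility accepts every offer, so a hard budget $B>0$ must cover full take-up. The feasible policies are therefore
$$\mathcal G:=\{g:\ 0\le g\le1,\ \mathbf E[g(X)c(X)]\le B\}.$$
Let $\pi(x)$ be the probability of acceptance under $Q_x$. The PM maximizes
$$V(g):=\inf\ \mathbf E[g(X)\tau(X)\pi(X)],$$
where the infimum is over all $(Q_x)$ that satisfy Assumption 2.1. We often omit the argument $X$ inside expectations.

### 2.2. Pivots and Riskiness

**Assumption 2.2 (Single Crossing).** There is a measurable function $w$ such that $\Delta(y\mid x)\ge0$ for $y<w(x)$ and $\Delta(y\mid x)\le0$ for $y>w(x)$. The variable $W:=w(X)$ has a bounded density $f$ on $[-M,M]$.

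We call $w(x)$ the *pivot*. There are two leading designs.

**(Known baseline):** $Y(0)=w(X)$, and $F_1(\cdot\mid x)$ is arbitrary. Single crossing then holds automatically.

**(Location shift):** $F_d(y\mid x)=G_d(y-w(x))$ for $d=0,1$, where $G_0$ and $G_1$ are fixed CDFs with pivot zero.

An *offer* is a triple $(F_0,F_1,w)$ with bounded supports, a higher mean under $F_1$, and single crossing at $w$. Its *stake* is at most $s$ if $\Delta$ vanishes outside $[w-s,w+s]$. Its *riskiness* is
$$R:=\inf\Big\{r>0:\int e^{-(y-w)/r}\Delta(y)\,dy\le0\Big\}. \tag{2.2}$$
The integral is continuous in $r$, nonincreasing by single crossing, and negative for large $r$. Hence $R<\infty$, and an individual with constant absolute risk aversion $1/r$ accepts exactly when $r\ge R$. In particular, for an offer with $R>0$ and stake at most $s$,
$$h\text{ refuses if its absolute risk aversion is a constant }d>1/R\text{ on }[w-s,w+s]. \tag{2.3}$$
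With a known baseline and a possible loss, $R$ is the Aumann–Serrano index of the gamble $Y(1)-Y(0)$.

### 2.3. A Calibration Inequality

For $h\in\mathcal C_L$, define the atomless measure $A_h$ by
$$A_h((y,y')):=\log h'(y)-\log h'(y'),\qquad y<y'.$$
Its density, when it has one, is absolute risk aversion. Its total mass is at most $L$. We write $|\cdot|$ for outer Lebesgue measure.

**Theorem 2.1.** *Consider any family of offers with riskiness at most $r>0$. For $h\in\mathcal C_L$, let $\mathcal N(h)$ be the set of pivots of the offers that $h$ refuses. Then*
$$|\mathcal N(h)|\le C\,r\,A_h(\mathbf R)\le C\,rL,$$
*where*

*(i) $C=1$ if all offers in the family have known baselines;*

*(ii) $C=1$ if the offers are translates of one another;*

*(iii) $C=2$ in general.*

*None of these constants can be reduced. For the family of all translates of any one offer with riskiness $r$ and stake at most $s$,*
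$$rL-2s\le\sup_{h\in\mathcal C_L}|\mathcal N(h)|\le rL. \tag{2.4}$$

Part (i) allows a different gamble at every baseline, chosen with knowledge of $h$ and with no common bound on the stakes. Even so, no utility function produces more refusals than the length of the interval over which $L$ can sustain absolute risk aversion $1/r$.

### 2.4. Compliance Guarantee

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $C=1$ in the two leading designs and $C=2$ otherwise. Let $g$ make offers only to groups with riskiness at most $r>0$. For a bounded weight $\omega(x)\ge0$, put $\phi(w):=f(w)\mathbf E[g\omega\mid W=w]$. Then*
$$\mathbf E[g\omega(1-\pi)]\le\sup_{|S|\le C\kappa rL}\int_S\phi(w)\,dw\le C\kappa rL\,\|\phi\|_\infty. \tag{2.5}$$

The choice $\omega=1$ bounds the mass of refused offers, and $\omega=\tau$ bounds the social gain lost through them. For example, if the pivots of recipients are uniform on an interval of length $\ell$, take-up is at least $1-C\kappa rL/\ell$. The permitted ratio of marginal utilities enters only through its logarithm. For $C=1$ and common riskiness $r$, Lemma A.1 shows that the first bound in (2.5) is approached as stakes shrink.

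The theorem also gives a guarantee without single crossing. By Jensen's inequality, a concave utility that refuses would still refuse if $Y(0)$ were replaced by its conditional mean. Provided that this mean has a bounded density, we can apply the known-baseline case to the modified offers and their riskiness.

### 2.5. Optimal Policy

**Assumption 2.3 (Small Stakes).** There is a sequence of problems indexed by $n$, each in one of the two leading designs, with the same distribution of $X$ and the same $w$, $c$ and $B$. In problem $n$, stakes are at most $s_n\to0$, the effect is $t_n\tau(x)$ for a constant $t_n>0$, and riskiness is $R_n(x)$, with $R_n(x)\to R(x)$ for each $x$. The functions $\tau$, $c$ and $R$ are bounded and bounded away from zero.

Let $V_n(g)$ be the worst-case gain in problem $n$, divided by $t_n$. An example is $q(y,x)=y$, $Y(0)=W$ and
$$Y(1)=W+t_n\tau(X)+\sqrt{t_n}\,\sigma(X)\xi,\qquad t_n\to0, \tag{2.6}$$
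where $\xi$ is bounded, with conditional mean zero and conditional variance one. A second-order expansion gives $R=\sigma^2/(2\tau)$.

Define the *exposure* of a policy at pivot $w$, and a penalized objective, by
$$e_g(w):=f(w)\,\mathbf E[g\tau R\mid W=w],\qquad J(g):=\mathbf E[g\tau]-\kappa L\,\|e_g\|_\infty .$$
Let $J^*:=\sup_{g\in\mathcal G}J(g)$. We first describe the maximizer of $J$ and then relate it to the PM's problem.

**Theorem 2.3.** *Under Assumptions 2.1–2.3, $J$ has a maximizer $g^*$ in $\mathcal G$. Put $\eta^*:=\|e_{g^*}\|_\infty$.*

*(i) There are a constant $k^*\ge0$ and a bounded function $a^*\ge0$ with $\int a^*\le\kappa L$ such that, almost surely,*
$$g^*(x)=\begin{cases}1&\text{if }\rho(x)\big(1-R(x)a^*(w(x))\big)>k^*,\\[2pt]0&\text{if }\rho(x)\big(1-R(x)a^*(w(x))\big)<k^*.\end{cases}$$
*Moreover, $e_{g^*}=\eta^*$ almost everywhere on $\{a^*>0\}$.*

*(ii) If $X=W$, then almost surely on $\{\rho\ne k^*\}$,*
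$$g^*(w)=\mathbf 1\{\rho(w)>k^*\}\,\min\Big\{1,\frac{\eta^*}{f(w)\tau(w)R(w)}\Big\}.$$

*(iii) If $R$ is a function of the pivot, then $J^*>0$ if and only if $\int_{\{f>0\}}dw/R(w)>\kappa L$.*

**Theorem 2.4.** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) For every $g\in\mathcal G$, $\liminf_nV_n(g)\ge J(g)$.*

*(ii) If $R$ is a function of the pivot, then*
$$\lim_{n}\ \sup_{g\in\mathcal G}V_n(g)=\lim_nV_n(g^*)=J^*. \tag{2.7}$$

*(iii) For arbitrary $R$, there is a sequence of known-baseline problems with $q(y,x)=y$, the same $(X,w,\tau,c,B)$, and $R_n=R$, for which Assumption 2.3 and (2.7) hold.*

The function $a^*$ is the least favorable allocation of risk aversion across pivots. It acts as a congestion charge, which is positive only where exposure has reached the common cap $\eta^*$. In model (2.6), groups are ranked by
$$\frac{\tau(x)-\tfrac12a^*(w(x))\sigma^2(x)}{c(x)}.$$
When the baseline is the only covariate, the PM keeps an RTT threshold but rations offers above it. Offer probabilities can thus be fractional even when there are no ties in RTT.

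The optimality statements are asymptotic. With common riskiness, however, Theorem 2.2 gives $V(g)\ge J(g)$ at every stake in both leading designs. When riskiness varies among groups with the same pivot, part (iii) shows that $J^*$ cannot be improved without further information on the outcome distributions. We do not determine the value of such information.

### 2.6. The Role of the Restrictions on Tastes

**Proposition 2.1.** *Under Assumptions 2.2 and 2.3, $\sup_{g\in\mathcal G}V_n(g)\to0$ if Assumption 2.1 is relaxed in either of the following ways:*

*(i) utilities lie in $\mathcal C_L$ but may depend on $X$ arbitrarily;*

*(ii) utilities are independent of $X$ but may lie anywhere in $\mathcal H_L$.*

In particular, the normalized maximin value in the model of CMS tends to zero.

Concavity can be weakened to the requirement that the total decrease of $\log h'$ is at most $L$, which admits S-shaped utilities. Deleting the increases of $\log h'$ gives some $\tilde h\in\mathcal C_L$ with $\tilde h'/h'$ nonincreasing. By single crossing, $\tilde h$ refuses every offer that $h$ refuses.

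The restriction on sorting is substantive. It excludes loss aversion around each individual's own baseline, for which there is experimental evidence (Bleichrodt et al., 2019). If a share $\alpha$ of every group has unrestricted tastes and the rest satisfy Assumption 2.1, the guaranteed take-up and gain are multiplied by $1-\alpha$.

## 3. Empirical Implementation

Maximizing $J$ is a linear program in $(g,\eta)$: maximize $\mathbf E[g\tau]-\kappa L\eta$ subject to $g\in\mathcal G$ and $e_g\le\eta$. In model (2.6), it needs only costs and the conditional mean and variance of the treated outcome. No dominance relation has to be verified.

Suppose that the pivots and the target distribution of $X$ are known. Let $\hat\tau,\hat R,\hat c$ be estimates from the source population, and let $\hat g$ solve the program with these estimates.

**Proposition 3.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $0\le\zeta\le1/2$. On the event that, for all $x$,*
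$$\Big|\frac{\hat\tau}{\tau}-1\Big|\le\zeta,\qquad\Big|\frac{\hat\tau\hat R}{\tau R}-1\Big|\le\zeta,\qquad c\le\hat c\le(1+\zeta)c,$$
*we have $\hat g\in\mathcal G$ and $J(\hat g)\ge J^*-7\zeta\,\mathbf E[\tau]$.*

The bound needs no anti-concentration condition on the RTT or on violations of dominance.

## 4. Numerical Illustration

### 4.1. Guaranteed Take-Up

Let the baseline be known and uniform on $[0,10000]$. Treatment subtracts 100 or adds 200 with equal probability, so
$$R=\frac{100}{\log\big((1+\sqrt5)/2\big)}\approx207.8.$$
Whenever $e^L>2$, each group refuses under a utility function that bends sharply at its baseline. The maximin value of CMS is then zero.

Now take $\kappa=1$ and offer treatment uniformly. Theorem 2.2 bounds worst-case take-up below by $1-RL/10000$. Constant risk aversion on an interval of length just under $RL$ bounds it above by $1-(RL-300)/10000$. The table rounds both bounds outward.

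| $\epsilon$ | $e^L$ | Worst case in CMS | Worst case under Assumption 2.1 |
|---|---|---|---|
| 0.25 | 7 | 0% | 95.9% to 99.0% |
| 0.1 | 19 | 0% | 93.8% to 96.9% |
| 0.01 | 199 | 0% | 89.0% to 92.1% |
| 0.001 | 1999 | 0% | 84.2% to 87.3% |

### 4.2. Comparing Policies

Set $\epsilon=0.01$, $z:=w/10000$, $c=1+z$ and $B=0.1$. We measure the gain by the share of the population treated. Put $\lambda:=RL/10000\approx0.11$, so that $J(g)=\int_0^1 g\,dz-\lambda\|g\|_\infty$.

The naive RTT rule makes offers to everyone with $z\le\sqrt{1.2}-1\approx0.0954$. One utility function can refuse on any interval of length less than $\lambda-0.03$. The worst-case gain of the naive rule is therefore at most 0.0155.

The maximizer of $J$ has the form $\eta\mathbf 1\{z\le b\}$ with $\eta(b+b^2/2)=B$. Maximizing $\eta(b-\lambda)$ gives
$$b=\lambda+\sqrt{\lambda^2+2\lambda}\approx0.592,\qquad\eta\approx0.130.$$
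This policy guarantees at least 0.0628, four times as much as the naive rule.

No feasible policy guarantees more than 0.0695. To see this, take six adjacent intervals of length 0.0799 starting at $z=0$, and put $k:=5/7.1985$. For $j=0,\dots,5$, give probability $1-k(1+0.0799j)$ to a utility function that refuses on interval $j$. These probabilities are positive and sum to one. Take-up per unit of cost is then at most $k$ everywhere, so the gain is at most $kB<0.0695$. The proposed policy thus attains at least 90 percent of the maximin value at this finite stake.

## Appendix A. Proofs

**Proof of Theorem 2.1:** *Part (i).* Let $v(y):=-re^{-y/r}$ and, for $\lambda>0$, $H_\lambda:=h-\lambda v$. The derivative $H_\lambda'(y)=h'(y)-\lambda e^{-y/r}$ tends to $-\infty$ as $y\to-\infty$ and to a positive limit as $y\to\infty$. Hence the global minimizers of $H_\lambda$ form a nonempty compact set. Denote the smallest and largest by $y_\lambda^-$ and $y_\lambda^+$. We make four observations.

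First, suppose that $w$ minimizes $H_\lambda$. An offer with known baseline $w$ and riskiness at most $r$ satisfies
$$\mathbf E[h(Y(1))]-h(w)\ge\lambda\big(\mathbf E[v(Y(1))]-v(w)\big)\ge0.$$
Thus $w\notin\mathcal N(h)$.

Second, the first-order condition $h'(y)e^{y/r}=\lambda$ holds at both $y_\lambda^-$ and $y_\lambda^+$. Therefore
$$y_\lambda^+-y_\lambda^-=r\,A_h\big((y_\lambda^-,y_\lambda^+)\big). \tag{A.1}$$

Third, let $\lambda<\lambda'$. Adding $H_\lambda(y^+_\lambda)\le H_\lambda(y^-_{\lambda'})$ and $H_{\lambda'}(y^-_{\lambda'})\le H_{\lambda'}(y^+_\lambda)$ gives $v(y_\lambda^+)\le v(y_{\lambda'}^-)$. The open intervals $(y_\lambda^-,y_\lambda^+)$ are therefore disjoint.

Fourth, every $w$ lies in some $[y_\lambda^-,y_\lambda^+]$. Let $m_-(\lambda)$ and $m_+(\lambda)$ be the minima of $H_\lambda$ over $(-\infty,w]$ and $[w,\infty)$. Both are finite and concave on $(0,\infty)$, hence continuous. For small $\lambda$, $H_\lambda$ increases on $[w,\infty)$, so $m_+=H_\lambda(w)\ge m_-$. For large $\lambda$, it decreases on $(-\infty,w]$, so $m_-\ge m_+$. At some $\lambda$ the two minima agree, and then $y_\lambda^-\le w\le y_\lambda^+$.

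By the first and fourth observations, $\mathcal N(h)$ is covered by the intervals $(y_\lambda^-,y_\lambda^+)$. They are disjoint, so summing (A.1) gives $|\mathcal N(h)|\le rA_h(\mathbf R)$.

*Part (ii).* Let $D$ be the CDF difference of the translate with pivot zero. The set $\mathcal N(h)$ is contained in the open set
$$\Big\{w:\int h'(w+u)D(u)\,du>0\Big\}.$$
Let $O$ be a bounded open subset of this set with $\ell:=|O|>0$. It suffices to show that $\alpha:=A_h(\mathbf R)/\ell$ exceeds $1/r$. We close the gaps in $O$, repeat the result periodically, and average.

The map $T(y):=|O\cap(-\infty,y]|$ is nondecreasing and 1-Lipschitz, and $T(O)$ has full measure in $[0,\ell]$. Let $\mu$ be the sum of the translates of $A_h\circ T^{-1}$ by all integer multiples of $\ell$. Choose $\varphi>0$ with
$$\log\varphi(y)-\log\varphi(y')=\mu((y,y']),\qquad y<y'.$$
Since $\mu$ has mass $\alpha\ell$ per period, $e^{\alpha y}\varphi(y)$ is $\ell$-periodic.

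Take $w\in O$ such that $t:=T(w)$ is not an atom of $\mu$. For $u>0$, $T$ maps $[w,w+u]$ into $[t,t+u]$ and $[w-u,w]$ into $[t-u,t]$. Hence, apart from countably many $u$,
$$\frac{\varphi(t+u)}{\varphi(t)}\le\frac{h'(w+u)}{h'(w)}\quad\text{for }u>0,$$
and the reverse inequality holds for $u<0$. Since $D\le0$ for $u>0$ and $D\ge0$ for $u<0$, it follows that $\int\varphi(t+u)D(u)\,du>0$.

This holds for almost every $t\in[0,\ell]$. Multiply by $e^{\alpha t}$ and integrate over $t$. Periodicity gives
$$0<\Big(\int_0^\ell e^{\alpha t}\varphi(t)\,dt\Big)\int e^{-\alpha u}D(u)\,du.$$
The last integral is nonpositive for $0\le\alpha\le1/r$, because the offer has a positive mean effect and riskiness at most $r$. Thus $\alpha>1/r$.

*Part (iii).* Let $\psi(y):=h'(y)e^{y/r}$. If $\psi(y)\le\psi(w)\le\psi(y')$ whenever $y<w<y'$, then every offer in the family with pivot $w$ satisfies
$$\int h'(y)\Delta(y)\,dy\le\psi(w)\int e^{-y/r}\Delta(y)\,dy\le0.$$
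So for each $w\in\mathcal N(h)$, continuity provides $y<w<y'$ with $\psi(y)>\psi(y')$. In other words, $w$ lies in an open interval $I$ with $|I|<rA_h(I)$.

Any compact subset of the union of these intervals has a minimal finite subcover, in which no point belongs to three intervals. Its measure is thus at most $2rA_h(\mathbf R)$. The same bound holds for the union by inner regularity.

*Sharpness.* Fix $0<\ell<rL$. Let $h$ have absolute risk aversion $L/\ell$ on $[0,\ell]$ and zero elsewhere. By (2.3), it refuses every offer with riskiness $r$, stake at most $s$, and pivot in $[s,\ell-s]$. This proves (2.4). The gamble that pays $s$ or $-s$ with odds $e^{s/r}:1$ has riskiness $r$. Letting $s\to0$ shows that the constants in (i) and (ii) are sharp.

For (iii), take $0<\zeta<\ell/3$ and let $h'$ fall from $e^L$ to 1 within $[-\zeta,\zeta]$. Put $p:=1/(1+e^{\ell/r})$. Let $F_0$ put masses $p$ and $1-p$ at $y+\zeta$ and $y+\ell$. Let $F_1$ put the same masses at $y$ and $y+\ell+\zeta$. This pair has riskiness $r$, and every point of $[y+\zeta,y+\ell]$ is a pivot. For $y\in[\zeta-\ell,-2\zeta]$,
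$$\int h'\Delta=p\zeta\,(e^L-e^{\ell/r})>0.$$
The refused pivots cover $[2\zeta-\ell,\ell-2\zeta]$. Let $\zeta\to0$ and $\ell\to rL$. ■

In the remaining proofs, we enlarge each family of offers to include all translates of its members. This does not affect $C$. It makes $\{(h,w):w\in\mathcal N(h)\}$ open under locally uniform convergence of $h'$, and hence measurable.

**Proof of Theorem 2.2:** Apply Theorem 2.1 to the family of offers made under $g$, and define
$$p(w):=\min\big\{1,\ \kappa\,\nu\{h:w\in\mathcal N(h)\}\big\}.$$
By Assumption 2.1, $1-\pi(x)\le p(w(x))$ whenever $g(x)>0$. By Fubini's theorem, $\int p\le C\kappa rL$. The left side of (2.5) is therefore at most $\int p\phi$.

Among functions with $0\le p\le1$ and $\int p\le C\kappa rL$, this integral is maximized by the indicator of a set on which $\phi$ is largest. This proves the first inequality, and the second is immediate. ■

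**Proof of Theorem 2.3:** Let $\mathcal A$ be the set of nonnegative functions $a$ on $[-M,M]$ with $\int a\le\kappa L$. Define
$$\Phi(g,a):=\mathbf E[g\tau(1-Ra(W))]=\mathbf E[g\tau]-\int e_ga.$$
Then $J(g)=\inf_{a\in\mathcal A}\Phi(g,a)$. Setting $g$ to zero on any set preserves feasibility, so
$$\Psi(a):=\max_{g\in\mathcal G}\Phi(g,a)=\max_{g\in\mathcal G}\mathbf E\big[g\tau(1-Ra(W))^+\big]. \tag{A.2}$$

We use the minimax theorem of Fan (1953). If a function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then its max-inf equals its inf-max. Here $\mathcal G$ is weak-star compact in $L^\infty(P_X)$, and $\Phi$ is affine in each argument and weak-star continuous in $g$. Hence $g^*$ exists and $J^*=\inf_{\mathcal A}\Psi$.

By (A.2), truncating $a$ at $1/\inf R$ leaves $\Psi$ unchanged. The truncated members of $\mathcal A$ form a weakly compact subset of $L^2[-M,M]$. On this set $\Psi$ is convex and norm continuous, hence weakly lower semicontinuous. It therefore has a bounded minimizer $a^*$, and
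$$J^*=J(g^*)\le\Phi(g^*,a^*)\le\Psi(a^*)=J^*. \tag{A.3}$$

Equality in the first inequality gives $\int e_{g^*}a^*=\kappa L\eta^*$. Thus $e_{g^*}=\eta^*$ almost everywhere on $\{a^*>0\}$. Equality in the second says that $g^*$ maximizes the linear functional $\Phi(\cdot,a^*)$ subject to the budget. Since $g=0$ is strictly within budget, there is a Lagrange multiplier $k^*\ge0$. Pointwise maximization of the Lagrangian proves (i).

For (ii), part (i) gives $g^*=0$ where $\rho<k^*$. Suppose that $\rho>k^*$. If $g^*<1$, then $a^*>0$, so $g^*f\tau R=\eta^*$. If $g^*=1$, then $f\tau R\le\eta^*$. The formula follows.

For (iii), note that $\mathbf E[g\tau]=\int_{\{f>0\}}e_g/R$. If the stated inequality fails, then $J(g)\le0$ for all $g$. If it holds, choose $\zeta>0$ with $\int_{\{f>\zeta\}}dw/R>\kappa L$. For small $\eta>0$, the policy $g=\eta\mathbf 1\{f(W)>\zeta\}/(f(W)\tau R)$ is feasible and has $J(g)>0$. ■

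Below, *cells* are the intervals of a partition of $[-M,M]$ into equal dyadic parts of length $\ell$. A bar denotes averaging over cells. As $\ell\to0$, the cell averages of a bounded function converge to it almost everywhere and in $L^1$.

We also use the following construction. Given $\nu$, let $p(x)$ be the $\nu$-probability that group $x$ refuses. Mix the conditional laws of $\nu$ given refusal and given acceptance, with weight $\min\{1,\kappa p(x)\}$ on the former. The resulting $Q_x$ satisfies $Q_x\le\kappa\nu$ and
$$1-\pi(x)=\min\{1,\kappa p(x)\}. \tag{A.4}$$

**Lemma A.1.** *Suppose that Assumptions 2.2 and 2.3 hold and that $R$ is a function of the pivot. For every bounded $a\in\mathcal A$ and every $\zeta>0$, there are tastes satisfying Assumption 2.1 whose acceptance probabilities $\pi_n$ obey*
$$\limsup_n\ \mathbf E\Big[\big(\pi_n-(1-Ra(W))^+\big)^+\Big]\le\zeta.$$

With $R\equiv r$ and $a=\mathbf 1_S/r$, this is the sharpness claim made after Theorem 2.2.

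**Proof:** Extend $R$ to $[-M,M]$ with the same bounds, and fix $\beta>1$. On each cell put
$$b:=\bar a/\kappa,\qquad d:=\beta\,\overline{(1/R)},\qquad\theta:=\min\{1,b/d\}.$$
Regard the cell as a circle and draw a uniformly placed arc of length $\theta\ell$. Let absolute risk aversion equal $\max\{b,d\}$ on this arc, and let it vanish off the arcs. The cell then carries mass $b\ell$. The total mass is $\int a/\kappa\le L$, so this defines a law $\nu$ on $\mathcal C_L$.

Suppose that $w(x)$ is interior to its cell and $d>1/R(x)$. For large $n$, we have $d>1/R_n(x)$, and the arc contains $[w(x)-s_n,w(x)+s_n]$ with probability at least $\theta-2s_n/\ell$. By (2.3) and (A.4),
$$\liminf_n\,(1-\pi_n(x))\ge\min\{1,\kappa\theta\}=\min\{1,\bar a/d\}.$$
As $\ell\to0$, for almost every pivot the condition $d>1/R$ eventually holds and $\bar a/d\to Ra/\beta$. The claim follows from dominated convergence, on taking $\beta$ close to one and then $\ell$ small. ■

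**Proof of Theorem 2.4:** *Part (i).* Consider a family with $C=1$, riskiness at most $r$, and stakes at most $s$. For any cell $I$,
$$|\mathcal N(h)\cap I|\le rA_h(I)+2s. \tag{A.5}$$
To see this, apply Theorem 2.1 to the utility function that agrees with $h$ on $I$ and continues along its tangents outside $I$. It makes the same decisions as $h$ at all pivots in $I$ that are more than $s$ from the endpoints.

Fix $\beta>1$. Choose finitely many numbers $r_j$ and a measurable index $j(x)$ with $R(x)<r_{j(x)}\le\beta R(x)$. Put
$$\phi_j(w):=f(w)\,\mathbf E[g\tau\mathbf 1\{j(X)=j\}\mid W=w].$$
Then $\sum_jr_j\phi_j\le\beta\|e_g\|_\infty$ almost everywhere, and the same bound holds for $\sum_jr_j\bar\phi_j$.

Let $\mathcal N_j(h)$ be the refusal set for the offers of problem $n$ that have riskiness at most $r_j$. Put $\delta_n:=\mathbf E[\tau\mathbf 1\{R_n>r_{j(X)}\}]$, which tends to zero. For every $h\in\mathcal C_L$, (A.5) gives
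$$\begin{aligned}
\mathbf E[g\tau\mathbf 1\{h\text{ refuses}\}]
&\le\delta_n+\sum_j\int_{\mathcal N_j(h)}\phi_j\\
&\le\delta_n+\sum_j\|\phi_j-\bar\phi_j\|_1+\sum_I\sum_j\bar\phi_j(I)\big(r_jA_h(I)+2s_n\big)\\
&\le\delta_n+\sum_j\|\phi_j-\bar\phi_j\|_1+\beta L\|e_g\|_\infty+\frac{2s_n}{\ell}\mathbf E[\tau].
\end{aligned}$$
By Assumption 2.1, $\mathbf E[g\tau(1-\pi)]$ is at most $\kappa$ times the last line. Let $n\to\infty$, then $\ell\to0$, and then $\beta\to1$.

*Part (ii).* Apply Lemma A.1 to $a^*$. By (A.2) and (A.3),
$$\sup_{g\in\mathcal G}V_n(g)\le\sup_{g\in\mathcal G}\mathbf E[g\tau\pi_n]\le J^*+\|\tau\|_\infty\,\mathbf E\Big[\big(\pi_n-(1-Ra^*(W))^+\big)^+\Big]. \tag{A.6}$$
Since $\zeta$ is arbitrary, the limit superior of the left side is at most $J^*$. Part (i), applied to $g^*$, now gives (2.7).

*Part (iii).* We give smaller stakes to groups with lower riskiness and concentrate risk aversion on nested sets. The same risk aversion then causes refusals at every level of riskiness.

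Fix $n$ and write $a=a^*$. Choose $\ell$ with $\mathbf E|\bar a(W)-a(W)|\le1/n$. Choose $0=d_0<d_1<\dots<d_m$ and a measurable index $j(x)$ with
$$1/R(x)<d_{j(x)}\le(1+1/n)/R(x).$$
Let $N$ be a large integer and put $\ell_j:=\ell N^{-j}$.

We first define the outcomes. In group $x$, write $s:=\ell_{j(x)}$ and let $Y(0)=w(x)$. Let $Y(1)-Y(0)$ equal $-s$ with probability
$$\frac{t_n\tau(x)}{s\,(e^{s/R(x)}-1)},$$
equal $s$ with $e^{s/R(x)}$ times that probability, and equal zero otherwise. Once $N$ is chosen, these are valid probabilities for a small enough constant $t_n>0$. The mean effect is $t_n\tau(x)$ and the riskiness is $R(x)$.

We next define the tastes. On a cell where $b:=\bar a/\kappa$ is zero, and outside $[-M,M]$, set risk aversion to zero. On any other cell, put
$$\theta_j:=\frac{\max\{b,d_{j-1}\}}{\max\{b,d_j\}},\qquad N_j:=\lfloor N\theta_j\rfloor,\qquad p_j:=\prod_{i\le j}\frac{N_i}{N},$$
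with $p_0:=1$ and $N$ large enough that every $N_j\ge3$. The product of the $\theta_i$ telescopes. Hence $p_j\le\min\{1,b/d_j\}$, with equality in the limit $N\to\infty$.

Describe points of the cell by the base-$N$ digits of their relative position. Independently for each $j$, draw a uniformly placed cyclic block $K_j$ of $N_j$ consecutive digits. Let $S_j$ be the set of points whose $i$th digit is in $K_i$ for all $i\le j$. Set absolute risk aversion equal to $b/p_m$ on $S_m$ and zero on the rest of the cell. The cell carries mass $b\ell$, so we again obtain a law $\nu$ on $\mathcal C_L$.

The set $S_j$ is a union of grid intervals of length $\ell_j$. All of them carry the same pattern of risk aversion, with average $b/p_j\ge d_j$. Suppose that the grid interval containing $w$ and both of its neighbors lie in $S_j$. Then $h'(y+\ell_j)\le e^{-d_j\ell_j}h'(y)$ for $y\in[w-\ell_j,w]$. Integrating gives
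$$h(w+\ell_j)-h(w)\le e^{-d_j\ell_j}\big(h(w)-h(w-\ell_j)\big).$$
A group with pivot $w$ and $j(x)=j$ faces odds $e^{\ell_j/R(x)}<e^{d_j\ell_j}$, so it refuses.

If the $j$th digit of $w$ is neither $0$ nor $N-1$, the three intervals lie in $S_j$ with probability at least $p_{j-1}(N_j-2)/N$. This tends to $\min\{1,b/d_j\}$ as $N\to\infty$. The excluded pivots have measure at most $4mM/N$.

Since there are finitely many cells and levels, (A.4) allows us to choose $N$ such that $\ell_1\le1/n$ and
$$1-\pi_n(x)\ge\min\big\{1,\ \bar a(w(x))/d_{j(x)}\big\}-1/n$$
outside a set of probability at most $1/n$. By the choice of $\ell$ and the $d_j$, the expectation on the right of (A.6) is $O(1/n)$. Together with part (i), this proves (2.7). ■

**Proof of Proposition 2.1:** Let $d:=2/\inf R$. For each $x$, we have $d>1/R_n(x)$ for all large $n$.

For (i), give group $x$ absolute risk aversion $d$ on $[w(x)-s_n,w(x)+s_n]$ and zero elsewhere. This utility is in $\mathcal C_L$ once $2s_nd\le L$. By (2.3), the group eventually refuses.

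For (ii), let $\log h'$ be periodic. In each period it falls linearly from $0$ to $-L$ over a length $L/d$ and then rises linearly back to $0$ over a length $s_n$. Shift it by a uniformly distributed fraction of the period, independently of $X$. Then $h\in\mathcal H_L$. For large $n$, group $x$ accepts only if $[w(x)-s_n,w(x)+s_n]$ meets a rising stretch. This has probability at most $3s_nd/L$.

In both cases $\pi_n\to0$ pointwise, so $\sup_gV_n(g)\le\mathbf E[\tau\pi_n]\to0$. ■

**Proof of Proposition 3.1:** Feasibility follows from $c\le\hat c$. Write $J=U-P$, where $U(g):=\mathbf E[g\tau]$ and $P(g):=\kappa L\|e_g\|_\infty$, and use hats for the estimated versions. Then $|\hat U-U|\le\zeta U$ and $|\hat P-P|\le\zeta P$.

Since $\hat J(\hat g)\ge0$,
$$P(\hat g)\le\frac{1+\zeta}{1-\zeta}\,U(\hat g)\le3\,\mathbf E[\tau].$$
Hence $J(\hat g)\ge\hat J(\hat g)-4\zeta\mathbf E[\tau]$. Similarly, $J^*\ge0$ gives $P(g^*)\le\mathbf E[\tau]$, so $\hat J(g^*)\ge J^*-2\zeta\mathbf E[\tau]$.

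The policy $g^*/(1+\zeta)$ satisfies the estimated budget, and $\hat J$ is positively homogeneous. Therefore
$$\hat J(\hat g)\ge\frac{\hat J(g^*)}{1+\zeta}\ge J^*-3\zeta\,\mathbf E[\tau].$$
Combining the two bounds completes the proof. ■
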